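# The worst-case bandwidth of approximate eigenbases of symmetric band matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial iterations for the projection onto the positive semidefinite cone produce band matrices with clustered eigenvalues, and clustering is expected to make subsequent orthogonal transformations cheap. We determine how narrow a diagonalizing transformation can be. Let $E\subset\mathbb R$ be compact. Let $d$ be the least degree at which polynomial filters with values in $[0,1]$ on $E$ yield the projection of every shift $A-tI$, to accuracy $\varepsilon$ in the spectral norm, whenever the spectrum of $A$ lies in $E$. Then every real symmetric matrix of semi-bandwidth $b$ with spectrum in $E$, of any order, is diagonalized to accuracy $\varepsilon$ by an orthogonal matrix of semi-bandwidth at most $Cb(d+1)$. For every $E$, $b$ and $\varepsilon$, some such matrix needs at least $b(d+1)/12-b$. The constant $C$ is absolute but not explicit, because the proof uses Lin's theorem. For $N$ arbitrarily placed clusters of width $\varepsilon$ and $m$ further eigenvalues, the worst case is of order $b(m+1)2^N$. An explicit algorithm, analyzed in exact arithmetic, attains these bandwidths up to a constant factor at a cost linear in the order of the matrix. Its error bound is larger by a factor polynomial in the bandwidth.

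*MSC:* 65F15, 15B48, 41A10, 47A55

*Keywords:* Band matrices; Positive semidefinite cone; Polynomial filters; Eigenvalue clusters; Almost commuting matrices

---

Let $A$ be a real symmetric matrix of order $n$, and let $A_+$ be its projection onto the positive semidefinite cone. Francisco and Gonçalves [7] approximate $A_+$ by $F(A)A$, where the polynomial $F$ takes values in $[0,1]$ on the spectrum $\sigma(A)$. In the simplest case $F$ is obtained by iterating McWeeny's cubic [15],

$$\mathcal P(s)=3s^2-2s^3. \tag{1}$$

For banded $A$ they follow [3] and restore the bandwidth from time to time by an orthogonal similarity. These similarities, which take up to $2n^3$ flops each, are the main cost of their method. They note that much of the work can be skipped once the eigenvalues have gathered in a few narrow clusters.

This raises a basic question. If all that is known about a band matrix is a set containing its eigenvalues, how local can a diagonalizing transformation be?

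Let $w(A,\varepsilon)$ be the least semi-bandwidth of an orthogonal matrix $Q$ such that

$$\|Q^\top AQ-D\|\le\varepsilon\quad\text{for some real diagonal }D, \tag{2}$$

where $\|\cdot\|$ is the spectral norm. The matrix $Q$ must be exactly orthogonal and exactly banded. For a nonempty compact set $E\subset\mathbb R$ and an integer $b\ge1$, put

$$W_b(E,\varepsilon)=\sup\{w(A,\varepsilon):\ A\text{ has semi-bandwidth at most }b,\ \sigma(A)\subseteq E\},$$

with no restriction on the order of $A$.

The answer is given by the degree of the filters used for the projection. Define the *filter degree* $d(E,\varepsilon)$ as the least $d$ such that, for every $t\in\mathbb R$, some real polynomial $F$ of degree at most $d$ satisfies

$$0\le F(x)\le1,\qquad |(x-t)F(x)-\max\{x-t,0\}|\le\varepsilon\qquad(x\in E). \tag{3}$$

Our main result, Theorem 3.1, states that

$$\tfrac1{12}\,b\,\big(d(E,\varepsilon)+1\big)\ \le\ W_b(E,\varepsilon)+b\ \le\ C\,b\,\big(d(E,\varepsilon)+1\big)$$

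with an absolute constant $C$. Thus a complete approximate eigenbasis fits, up to a constant factor, in the bandwidth that polynomial filtering may spend on the projection of a single shift.

We then evaluate the worst case for $N$ clusters of width $\varepsilon$ and $m$ further distinct eigenvalues. It is of order $b(m+1)2^N$. Each exact eigenvalue adds to the bandwidth, whereas each narrow cluster can double it. The iterates of [7] correspond to $N=2$.

Earlier results cover the two extremes. Bischof and Sun [2] showed how band reduction splits a matrix with $k$ distinct eigenvalues into blocks of order at most $bk$, and gave an algorithm for two numerically distinct eigenvalues. Exactly banded projectors are known to have compactly supported orthonormal bases [18]. At the other extreme, when $E$ is an interval, the question is essentially Davidson's reformulation [5] of the problem of almost commuting Hermitian matrices. That problem was solved by Lin [13], made quantitative by Hastings [10], and given its optimal rate by Kachkovskiy and Safarov [12]. The bandwidth corresponding to that rate is of order $b\|A\|/\varepsilon$, whatever the clustering.

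Polynomial approximation on the spectrum is also the standard route to banded approximations of a matrix function [1,4], but those estimates do not provide an orthonormal basis. The recent eigensolver [6] exploits localized eigenvectors, which we do not assume. To our knowledge, neither the characterization for arbitrary $E$ nor the law $b(m+1)2^N$ was known.

Section 1 reduces the problem to the construction of local cuts. Section 2 builds them from an exact partition of unity generated by two steps of (1), which is the main new ingredient. Section 3 proves the converse and the main theorem. Clusters are treated in Section 4 and the algorithm in Section 5, and Section 6 concludes.

## 1. Notation and preliminaries

Symmetric matrices are real, $[X,Y]=XY-YX$, and $\|\cdot\|_F$ is the Frobenius norm. The letter $C$ denotes absolute constants whose value may change. We write $\mathbf 1_I(A)$ for the spectral projector of $A$ on a set $I$, and $\chi_t$ for the indicator function of $(t,\infty)$. For $c\in\mathbb Z$, $P_c$ is the orthogonal projector onto the coordinate vectors $e_i$ with $i\le c$.

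Suppose that $\Delta_k$ are mutually orthogonal projectors with sum $I$, that $X$ is Hermitian, and that $\Delta_kX\Delta_l=0$ for $|k-l|\ge2$. The norm of a single block diagonal is the largest norm of its blocks, so

$$\Big\|X-\sum_k\Delta_kX\Delta_k\Big\|\le2\max_k\|\Delta_{k+1}X\Delta_k\|. \tag{4}$$

A *cut of radius $r$ at $c$* is a symmetric matrix $H$ with

$$He_i=e_i\quad(i\le c-r),\qquad He_i=0\quad(i>c+r).$$

Its *defect* is $\|[A,H]\|$. A cut $\Pi$ is *sharp* if it is an orthogonal projector. In that case $P_{c-r}\preceq\Pi\preceq P_{c+r}$, and the defect equals $\|(I-\Pi)A\Pi\|$.

**Proposition 1.1.** *Let $A$ be symmetric with semi-bandwidth at most $b$. Suppose that at each $c_k=k(2r+b)$, $k\in\mathbb Z$, there is a sharp cut $\Pi_k$ of radius $r$ and defect at most $\tau$. Then $w(A,2\tau)\le4r+b$.*

**Proof.** The projectors $\Pi_k$ increase from $0$ to $I$. Hence the differences $\Delta_k=\Pi_k-\Pi_{k-1}$ are mutually orthogonal projectors with sum $I$. The range of $\Delta_k$ is supported on the indices in $I_k=(c_{k-1}-r,\,c_k+r]$.

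If $|k-l|\ge2$, indices in $I_k$ and $I_l$ differ by more than $b$, so $\Delta_kA\Delta_l=0$. Also $\|\Delta_{k+1}A\Delta_k\|\le\|(I-\Pi_k)A\Pi_k\|\le\tau$.

Choose an orthonormal eigenbasis of the compression of $A$ to the range of each $\Delta_k$, and list these bases as the columns of $Q$ in order of increasing $k$. By (4), inequality (2) holds with $2\tau$ in place of $\varepsilon$. The columns of the $k$th group have indices in $(\operatorname{rank}\Pi_{k-1},\operatorname{rank}\Pi_k]\subseteq I_k$, and their supports lie in $I_k$. Since $I_k$ contains $4r+b$ integers, the bound follows. □

The coordinate projectors $P_c$ are not adequate cuts, even for two clusters.

**Example 1** *(Two clusters).* Let $A$ be tridiagonal with diagonal $1,-1,1,-1,\dots$ and all off-diagonal entries equal to $a>0$. Its diagonal and off-diagonal parts anticommute, so $I\preceq A^2\preceq(1+4a^2)I$. The spectrum therefore lies in two intervals of length $\varepsilon=2a^2$. However, every $P_c$ with $0<c<n$ has defect $\sqrt{\varepsilon/2}$.

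We use Lin's theorem in the real form due to Loring and Sørensen.

**Theorem 1.1** ([13,14]). *For every $\eta>0$ there is $\delta>0$ with the following property. If $X,Y$ are real symmetric matrices of the same order, with $\|X\|,\|Y\|\le1$ and $\|[X,Y]\|\le\delta$, then there are commuting real symmetric matrices $X',Y'$ with $\|X-X'\|,\|Y-Y'\|\le\eta$. The number $\delta$ does not depend on the order.*

Finally, fix a smooth function $f:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals $1$ on $[1/2,\infty)$. Write $f'(x)=\int\phi(s)e^{isx}\,ds$ and $\gamma=\int|\phi|$. Then $f(x)=\int\phi(s)(e^{isx}-1)/(is)\,ds$. For symmetric $H,H'$ and any $X$, we have $\|e^{isH}X-Xe^{isH'}\|\le|s|\,\|HX-XH'\|$, and therefore

$$\|f(H)X-Xf(H')\|\le\gamma\,\|HX-XH'\|. \tag{5}$$

## 2. Cuts from the fixed-point polynomial

We first construct cuts that need not be sharp. The difficulty is to make them exactly equal to the identity on one side, at the price of only a constant factor in the degree.

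**Proposition 2.1.** *Let $A$ be symmetric with semi-bandwidth at most $b$ and $\sigma(A)\subseteq E$. Let $d=d(E,\varepsilon)<\infty$. At every $c\in\mathbb Z$ there is a cut of radius $6bd$ and defect at most $C\varepsilon$.*

**Proof.** Take points $t_j=t_0+j\varepsilon$, $0\le j\le M$, with $E\subset(t_0,t_M)$. Let $F_j$ be a polynomial of degree at most $d$ satisfying (3) for $t=t_j$. We choose $F_0=1$ and $F_M=0$. Set

$$\rho_j(x)=\frac{\varepsilon}{\varepsilon+|x-t_j|}.$$

For all real $x$,

$$\rho_j\le 1,\qquad\rho_{j-1}\le2\rho_j,\qquad|x-t_j|\,\rho_j\le\varepsilon,\qquad\sum_j\rho_j^2\le4. \tag{6}$$

Define the polynomials

$$G_j=\mathcal P(F_j),\qquad u_j=G_{j-1}-G_j,\qquad v_j=\int_0^1\mathcal P'(G_j+su_j)\,ds.$$

Then $\deg u_j\le3d$, $\deg v_j\le6d$, and $u_jv_j=\mathcal P(G_{j-1})-\mathcal P(G_j)$. Summing gives the polynomial identity

$$\sum_{j=1}^Mu_jv_j=\mathcal P(1)-\mathcal P(0)=1. \tag{7}$$

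Next we show that, on $E$, both factors are concentrated near $t_j$. By (3),

$$|F_j-\chi_{t_j}|\le\min\{1,\varepsilon/|x-t_j|\}\le2\rho_j.$$

On $[0,1]$ we have $0\le\mathcal P(s)\le3s^2$ and $\mathcal P(1-s)=1-\mathcal P(s)$. Hence $0\le G_j\le1$ and $|G_j-\chi_{t_j}|\le12\rho_j^2$.

We also have $|G_{j-1}-\chi_{t_j}|\le48\rho_j^2$. Outside $(t_{j-1},t_j]$ this follows from $\chi_{t_{j-1}}=\chi_{t_j}$ and (6). Inside that interval it follows from $\rho_j\ge1/2$.

Thus every convex combination of $G_{j-1}$ and $G_j$ lies in $[0,1]$ and within $48\rho_j^2$ of $\chi_{t_j}$. Since $\mathcal P'(s)=6s(1-s)$, we obtain $|u_j|+|v_j|\le C\rho_j^2$. By (6),

$$\sum_j(u_j^2+v_j^2)\le C,\qquad\sum_j(x-t_j)^2(u_j^2+v_j^2)\le C\varepsilon^2\qquad(x\in E). \tag{8}$$

Now put

$$H_0=\sum_{j=1}^Mv_j(A)\,P_c\,u_j(A),\qquad H=\tfrac12(H_0+H_0^\top).$$

The matrices $u_j(A)$ and $v_j(A)$ have semi-bandwidth at most $6bd$. If $i\le c-6bd$, then $P_cu_j(A)e_i=u_j(A)e_i$, and (7) gives $H_0e_i=e_i$. If $i>c+6bd$, then $H_0e_i=0$. The same holds for $H_0^\top$, so $H$ is a cut of radius $6bd$.

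To bound its defect, write

$$[A,H_0]=\sum_j(A-t_jI)v_j(A)\,P_c\,u_j(A)-\sum_jv_j(A)\,P_c\,u_j(A)(A-t_jI).$$

For symmetric $X_j,Y_j$, the Cauchy–Schwarz inequality gives

$$\Big\|\sum_jX_jP_cY_j\Big\|\le\Big\|\sum_jX_j^2\Big\|^{1/2}\Big\|\sum_jY_j^2\Big\|^{1/2}.$$

By (8), each of the two sums has norm at most $C\varepsilon$. Finally, $\|[A,H]\|\le\|[A,H_0]\|$. □

The next two statements convert a cut into a sharp one. This step is essentially known: it is a projector form of Lin's theorem, in the spirit of [5,10,11,12]. We derive it from Theorem 1.1 because we need real matrices and no bound on $\|A\|$.

**Lemma 2.1.** *Let $X,H,X',H'$ be symmetric, with $[X',H']=0$ and $\|H-H'\|\le\eta_0:=1/(24\gamma)$. Then there is a real orthogonal projector $\Pi$ such that*

$$\mathbf 1_{[1,\infty)}(H)\preceq\Pi\preceq\mathbf 1_{(0,\infty)}(H) \tag{9}$$

*and $\|[X,\Pi]\|\le C\big(\|[X,H]\|+\|X-X'\|\big)$.*

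**Proof.** Let $g(s)=f(s-1/2)$ and $h=f-g$. Then $0\le h\le1$, and $h$ vanishes outside $(0,1)$. Put $\Sigma=2\cdot\mathbf 1_{(1/2,\infty)}(H')-I$ and

$$Z=f(H)+g(H)-I+h(H)\,\Sigma\,h(H).$$

Let $Z'$ be the same expression with $H'$ in place of $H$. It is a function of $H'$. That function equals $f-1-f^2\le-3/4$ on $(-\infty,1/2]$, and $g+(1-g)^2\ge3/4$ on $(1/2,\infty)$.

By (5), $\|Z-Z'\|\le6\gamma\eta_0=1/4$. Hence $Z$ has no eigenvalue in $(-1/2,1/2)$, and $\Pi=f(Z)$ is an orthogonal projector. On eigenvectors of $H$ with eigenvalue at least $1$, the matrix $Z$ acts as $I$. On those with eigenvalue at most $0$, it acts as $-I$. This proves (9).

Since $\Sigma$ commutes with $X'$, we have $\|[X,\Sigma]\|\le2\|X-X'\|$. Using (5) again,

$$\|[X,\Pi]\|\le\gamma\|[X,Z]\|\le\gamma\big(6\gamma\|[X,H]\|+2\|X-X'\|\big).\qquad\square$$

**Proposition 2.2.** *There is an absolute constant $C_1$ such that, for all symmetric $A$ and $H$, some real orthogonal projector $\Pi$ satisfies (9) and $\|[A,\Pi]\|\le C_1\|[A,H]\|$. If $H$ is a cut, then $\Pi$ is a sharp cut with the same position and radius.*

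**Proof.** By (5) we may replace $H$ by $f(H)$, and so assume $0\preceq H\preceq I$. If $[A,H]=0$, take $\Pi=\mathbf 1_{(0,\infty)}(H)$. Otherwise, scale and shift $A$ so that $\|[A,H]\|=\kappa$ and $A\succeq I$, where $\kappa$ is a small absolute constant to be fixed below.

Let $0<\eta\le\eta_0$. For integers $j\ge0$ put $Y_j=f(A-3jI)$, so that $\|[Y_j,H]\|\le\gamma\kappa$. If $\kappa$ is small enough in terms of $\eta$, Theorem 1.1 applies to the pair $H,Y_j$. Lemma 2.1, with $(X,H)$ replaced by $(H,Y_j)$, then gives projectors $\Theta_j$ with

$$\mathbf 1_{[3j+1/2,\infty)}(A)\preceq\Theta_j\preceq\mathbf 1_{(3j,\infty)}(A),\qquad\|[H,\Theta_j]\|\le C(\kappa+\eta). \tag{10}$$

These projectors decrease from $\Theta_0=I$ to $0$. The range of $\Delta_j=\Theta_j-\Theta_{j+1}$ lies in the spectral subspace of $A$ for $(3j,3j+7/2)$. Define the commuting symmetric matrices

$$A'=\sum_{j\ge0}3j\,\Delta_j=3\sum_{j\ge1}\Theta_j,\qquad H'=\sum_{j\ge0}\Delta_jH\Delta_j.$$

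Summing the projector inequalities in (10) gives $A-4I\preceq A'\preceq A$.

To estimate $H-H'$, fix a real Schwartz function $\varphi$ with $\int\varphi=1$ and $\int\varphi(s)e^{is\xi}ds=0$ for $|\xi|\ge1$. Put

$$\widetilde H=\int\varphi(s)\,e^{isA}He^{-isA}\,ds.$$

Then $\|H-\widetilde H\|\le C\kappa$. Moreover, $\Delta_j\widetilde H\Delta_l=0$ for $|j-l|\ge2$, because the corresponding spectral intervals are more than $1$ apart. For adjacent blocks,

$$\|\Delta_j\widetilde H\Delta_{j-1}\|\le\|[H,\Theta_j]\|+\|H-\widetilde H\|\le C(\kappa+\eta).$$

Apply (4) to $\widetilde H$. Since taking the block diagonal part does not increase the norm, we get $\|H-H'\|\le C(\kappa+\eta)$.

Fix first $\eta$ and then $\kappa$ so that this bound is at most $\eta_0$. Lemma 2.1 with $X=A$ now gives (9) and

$$\|[A,\Pi]\|\le C(\kappa+4)=C(1+4/\kappa)\,\|[A,H]\|.$$

The last assertion follows from (9). □

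Constant factors in the accuracy can be exchanged for constant factors in the bandwidth.

**Proposition 2.3.** *If $A$ is symmetric with semi-bandwidth at most $b$, and $K\ge1$, then*

$$w(A,\varepsilon/K)\le CK\big(w(A,\varepsilon)+b\big).$$

**Proof.** Let $Q,D$ satisfy (2), with $Q$ of semi-bandwidth $w=w(A,\varepsilon)$. Then $\widetilde A=Q^\top AQ=D+R$, where $\|R\|\le\varepsilon$ and $R$ has semi-bandwidth at most $b'=2w+b$.

For an integer $k\ge1$, the matrix $H=k^{-1}\sum_{i=0}^{k-1}P_{c+ib'}$ is a diagonal cut of radius $kb'$ at $c$. It is constant on the index blocks $(c+ib',c+(i+1)b']$, and changes by at most $1/k$ from one block to the next. Since $R$ is block tridiagonal for this partition,

$$\|[\widetilde A,H]\|=\|[R,H]\|\le2\varepsilon/k.$$

Propositions 2.2 and 1.1 give $w(\widetilde A,4C_1\varepsilon/k)\le(4k+1)b'$. Take $k=\lceil4C_1K\rceil$ and multiply the two orthogonal matrices. □

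## 3. Bandwidth analysis

For the converse we introduce the *residual degree* $\ell(E,\varepsilon)$. It is the least $\ell$ such that, for every $z=t+iy$ with $y>0$, some complex polynomial $p$ of degree at most $\ell$ satisfies

$$p(z)=1,\qquad\max_{x\in E}|p(x)|\le\varepsilon/y. \tag{11}$$

Note that $\ell\ge1$. The next proof uses the equality between worst-case residuals and polynomial bounds that is familiar from Krylov methods [9].

**Proposition 3.1.** *If $W=W_b(E,\varepsilon)$ is finite, then $\ell(E,\varepsilon)\le2W/b+1$.*

**Proof.** Put $k=\lfloor2W/b\rfloor+1$ and fix $z=t+iy$ with $y>0$. Let $p_*$ minimize $\max_E|p|$ among the polynomials of degree at most $k$ with $p(z)=1$.

By the characterization of best uniform approximation [17], there is a finitely supported probability measure $\mu$ on $E$ with two properties. It is carried by points at which $|p_*|$ is maximal, and $p_*$ is orthogonal in $L^2(\mu)$ to all polynomials of degree at most $k$ that vanish at $z$. Consequently,

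$$\max_E|p_*|\le\|p\|_{L^2(\mu)}\qquad\text{whenever }\deg p\le k\text{ and }p(z)=1. \tag{12}$$

Let $J$ be the Jacobi matrix of $\mu$. It is an unreduced symmetric tridiagonal matrix with $\sigma(J)\subseteq E$ and $\|p(J)e_1\|=\|p\|_{L^2(\mu)}$. The matrix $A=J\otimes I_b$ has semi-bandwidth at most $b$, so (2) holds for some $Q$ of semi-bandwidth at most $W$. The vector

$$u=Q(D-zI)^{-1}Q^\top e_1$$

is supported on the first $2W+1$ coordinates, and

$$\|e_1-(A-zI)u\|=\|(QDQ^\top-A)u\|\le\varepsilon/y.$$

Keep only the coordinates $1,b+1,2b+1,\dots$, on which $A$ acts as $J$. We obtain a vector $\tilde u$, supported on the first $k$ coordinates, with $\|e_1-(J-zI)\tilde u\|\le\varepsilon/y$. Since $J$ is unreduced, $\tilde u=q(J)e_1$ for a polynomial $q$ of degree less than $k$. Applying (12) to $p=1-(x-z)q$ gives $\max_E|p_*|\le\varepsilon/y$. □

**Proposition 3.2.** *We have $d(E,\varepsilon)\le6\,\ell(E,\varepsilon)-3$.*

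**Proof.** Let $\ell=\ell(E,\varepsilon)$ be finite, and fix $t$. Give the real continuous functions on $E$ the norm $\max_E|x-t-i\varepsilon|\,|g(x)|$. Let $\nu(g)$ be the distance, in this norm, from $g$ to the real polynomials of degree at most $2\ell-1$. This distance is attained, and $\nu$ is a continuous seminorm.

For $y\ge\varepsilon$ and $z=t+iy$, take $p$ as in (11). Then $(1-p^2)/(x-z)$ is a polynomial of degree at most $2\ell-1$, and it differs from $1/(x-z)$ by $p^2/(x-z)$. Taking real parts,

$$\nu\left(\frac{x-t}{(x-t)^2+y^2}\right)\le\frac{\varepsilon^2}{y^2}.$$

Integration over $y\ge\varepsilon$ converges uniformly on $E$ and gives $\nu\big(\arctan((x-t)/\varepsilon)\big)\le\varepsilon$. Hence some real polynomial $G$ of degree at most $2\ell-1$ satisfies

$$\Big|G(x)-\frac12-\frac1\pi\arctan\frac{x-t}{\varepsilon}\Big|\le\frac{\varepsilon}{\pi|x-t-i\varepsilon|}\qquad(x\in E).$$

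It follows that $-1/3\le G\le4/3$ and $|x-t|\,|G-\chi_t|\le2\varepsilon/\pi$ on $E$.

For $s\in[-1/3,4/3]$ we have $0\le\mathcal P(s)\le1$, and $|\mathcal P(s)-\chi|\le\frac32|s-\chi|$ for $\chi\in\{0,1\}$. Since $3/\pi<1$, the polynomial $F=\mathcal P(G)$ satisfies (3). □

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every nonempty compact $E\subset\mathbb R$, every integer $b\ge1$ and every $\varepsilon>0$,*

$$\frac b{12}\big(d(E,\varepsilon)+1\big)\ \le\ \frac b2\,\ell(E,\varepsilon)\ \le\ W_b(E,\varepsilon)+b\ \le\ Cb\,\big(d(E,\varepsilon)+1\big).$$

*All these quantities are finite.*

**Proof.** Let $\alpha=\max\{\varepsilon,\max_E|x|\}$. Whenever $\sigma(A)\subseteq E$ we have $w(A,\alpha)=0$, so $W_b(E,\varepsilon)$ is finite by Proposition 2.3. Propositions 3.1 and 3.2 now give the first two inequalities and the finiteness of $d=d(E,\varepsilon)$.

Let $A$ have semi-bandwidth at most $b$ and spectrum in $E$. By Propositions 2.1 and 2.2, it has a sharp cut of radius $6bd$ and defect at most $C\varepsilon$ at every position. Proposition 1.1 gives $w(A,C\varepsilon)\le24bd+b$. Proposition 2.3, with an absolute value of $K$, gives the last inequality. □

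**Example 2** *(No clustering).* Let $E=[-1,1]$ and $\varepsilon\le1$. Proposition 2.3 gives $W_b(E,\varepsilon)\le Cb/\varepsilon$. Bernstein's inequality $|p(2i\varepsilon)|\le e^{2\varepsilon\deg p}\max_E|p|$ gives $\ell(E,\varepsilon)\ge(\log2)/(2\varepsilon)$. Thus $W_b(E,\varepsilon)+b$ is of order $b/\varepsilon$, in agreement with the rate in [12].

## 4. Clustered spectra

Tiny intervals can require polynomials of much higher degree than single points do. This is known from the study of the Lanczos method in finite precision [8,16]. The next theorem determines the size of the effect in our problem.

**Theorem 4.1.** *Let $N,m\ge0$ and $b\ge1$ be integers with $N+m\ge1$, and let $\varepsilon>0$.*

*(i) If $E$ is a union of $N$ closed intervals of length at most $\varepsilon$ and $m$ points, then*

$$W_b(E,\varepsilon)\le Cb\,(m+1)2^N.$$

*(ii) For every $\delta>0$ there is a union $E$ of $N$ closed intervals of length $\delta$ and $m$ points such that*

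$$W_b(E,\varepsilon)\ge\frac b2\big((m+1)2^{N-1}-1\big).$$

**Proof.** (i) By scaling, assume $\varepsilon=1/e$. We prove that

$$\ell(E,2e^4)\le5(m+1)2^N. \tag{13}$$

Theorem 3.1 and Proposition 2.3, with $K=2e^5$, then give the assertion.

Let $z=t+iy$. For $y\le2e^4$ the constant polynomial $1$ suffices. Otherwise, translate so that $t=0$, and put $R_0=y/2>e^4$. It is enough to find a polynomial $p$ of the stated degree with $|p(z)|\ge R_0$ and $|p|\le1$ on $E$.

Call an interval *inner* if it is contained in $[-R_0,R_0]$, and *outer* otherwise. Let there be $n_0$ inner and $n_1$ outer intervals. Let $c_k$ be the endpoint of largest modulus of the $k$th outer interval. Order these intervals so that the numbers $R_k=|c_k|$ are nondecreasing. Set

$$D_0=2(m+n_0+1),\qquad D_k=2D_{k-1}+3.$$

We construct polynomials $p_k$ of degree at most $D_k$ such that:

- (a) $|p_k(z)|\ge R_0$;
- (b) $p_k$ vanishes at the $m$ points, and $|p_k|\le1$ on the inner intervals and on the first $k$ outer intervals;
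- (c) $|p_k(x)|\le R_k^{D_k/2}(R/R_k)^{D_k}$ whenever $R\ge R_k$ and $x\in[-R,R]$.

Let $S$ consist of the $m$ points and one point from each inner interval. Put

$$p_0(x)=R_0\prod_{\lambda\in S,\ |\lambda|\le R_0}\frac{x-\lambda}{2R_0}\ \prod_{\lambda\in S,\ |\lambda|>R_0}\Big(1-\frac{x^2}{\lambda^2}\Big).$$

Each factor in the products has modulus at least $1$ at $z$, and at most $(R/R_0)^2$ on $[-R,R]$ for $R\ge R_0$. On an inner interval, one of them has modulus at most $1/R_0$. Hence (a)–(c) hold for $k=0$.

For the step from $k-1$ to $k$, abbreviate $D=D_{k-1}$, $a=R_{k-1}$, $c=R_k$ and $\theta=\log a/\log c$. Define

$$q=\lceil D(1-\theta/2)\rceil\le D,\qquad q'=\lceil qa/c\rceil,\qquad\psi(x)=\Big(1-\frac x{c_k}\Big)^{q}\Big(1+\frac{qx}{q'c_k}\Big)^{q'},$$

and let $p_k=p_{k-1}\psi$.

The function $(\log x)/\sqrt x$ decreases for $x\ge e^2$, so $\theta\ge\sqrt{a/c}\ge2a/(a+c)$. Therefore $(1-\theta/2)(1+a/c)\le1$, and

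$$q+q'\le\big(D(1-\theta/2)+1\big)(1+a/c)+1\le D+3.$$

This gives $\deg p_k\le D_k$. Property (a) is preserved because $|\psi(iy)|\ge1$.

On $[-a,a]$ both bases in $\psi$ are nonnegative, so the inequality $1+s\le e^s$ gives $0\le\psi\le1$. All previously treated intervals lie in $[-a,a]$. On the new interval,

$$|\psi|\le(ec)^{-q}e^q=c^{-q},\qquad|p_{k-1}|\le a^{-D/2}c^D=c^{D(1-\theta/2)}\le c^q.$$

This proves (b).

Finally, let $R\ge c$ and $|x|\le R$. Then $|\psi(x)|\le(2e)^q(R/c)^{q+q'}$, and $(2e)^q\le e^{2D}\le a^{D/2}$. Hence $|p_k(x)|\le c^D(R/c)^{2D+3}$, which implies (c).

The polynomial $p_{n_1}$ has degree at most

$$2^{n_1}(D_0+3)=2^{n_1}(2m+2n_0+5)\le5(m+1)2^N,$$

and (13) follows.

(ii) Put $z=2i\varepsilon$. For a finite set $X\subset\mathbb R$, let $\Lambda(X)$ be the sum of the moduli of its Lagrange basis polynomials at $z$. Suppose $\Lambda(X)<2$. Then every polynomial of degree less than $|X|$ with $p(z)=1$ satisfies $\max_X|p|>1/2$. Hence $\ell(E,\varepsilon)\ge|X|$ for every $E\supseteq X$.

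Given such an $X$, add $k\le|X|$ points $c+\xi_1,\dots,c+\xi_k$, where the $\xi_i\in[0,\delta]$ are fixed and distinct. As $c\to\infty$, the values at $z$ of the old Lagrange polynomials are multiplied by factors tending to $1$. The values of the new ones are $O(c^{\,k-1-|X|})$ and tend to $0$. So $\Lambda<2$ is preserved for large $c$.

A single point has $\Lambda=1$. If $m\ge1$, add single points until there are $m$ of them, and then double the cardinality $N$ times. Each doubling uses one interval of length $\delta$, and the final set has $m2^N$ points. If $m=0$, use one interval for the initial point and double $N-1$ times. In both cases $|X|\ge(m+1)2^{N-1}$, and Proposition 3.1 completes the proof. □

In (ii) the distances between successive clusters grow very quickly. If the set is rescaled into $[-1,1]$, the corresponding tolerance is very small.

We can now quantify the effect of clustering in the method of [7], with no assumption on spectral gaps.

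**Corollary 4.1.** *Let $A$ be symmetric, let $\alpha>0$ satisfy $\|A\|\le\alpha$, and let $0<\varepsilon<1$. Define $B_0=(A+\alpha I)/(2\alpha)$ and $B_{k+1}=\mathcal P(B_k)$. Let $m_k$ be the number of distinct eigenvalues $\lambda$ of $A$ with*

$$|\lambda|<\alpha\,(2/3)^k\log(1/\varepsilon).$$

*If $T$ is orthogonally similar to $B_k$ and has semi-bandwidth at most $b$, then $w(T,\varepsilon)\le Cb\,(m_k+1)$.*

**Proof.** The eigenvalues of $2B_k-I$ satisfy $s_0=\lambda/\alpha$ and $s_{k+1}=(3s_k-s_k^3)/2$. Since $(1+s/2)^2(1-s)\le1$ on $[0,1]$,

$$1-|s_{k+1}|=(1-|s_k|)^2(1+|s_k|/2)\le(1-|s_k|)^{3/2}.$$

Thus $1-|s_k|\le\exp(-(3/2)^k|s_0|)$. All but at most $m_k$ distinct eigenvalues of $T$ therefore lie in $[0,\varepsilon]\cup[1-\varepsilon,1]$. Apply Theorem 4.1(i) with $N=2$. □

## 5. Computing the transformation

Our proof of Proposition 2.2 does not supply an efficient procedure. If a larger error is accepted, sharp cuts can be computed by standard linear algebra. A cut of radius $r$ has the form $I\oplus H_{\rm mid}\oplus0$ with $H_{\rm mid}$ of order at most $2r$. Its commutator with $A$ vanishes outside the rows and columns with indices in $(c-r-b,\,c+r+b]$.

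**Algorithm 5.1** *(Banded approximate diagonalization). The input is a symmetric matrix $A$ of semi-bandwidth at most $b$ and an integer $r\ge0$. Put $c_k=k(2r+b)$.*

*Step 1) For each $k$, find a cut $H_k$ of radius $r$ at $c_k$ that minimizes $\|[A,H_k]\|_F$.*

*Step 2) Find a longest open subinterval of $(0,1)$ containing no eigenvalue of $H_k$. Let $\Pi_k$ be the spectral projector of $H_k$ for the eigenvalues to its right.*

*Step 3) Diagonalize the compression of $A$ to the range of each $\Pi_k-\Pi_{k-1}$. Collect the eigenvectors in $Q$ and the eigenvalues in $D$, in order of increasing $k$.*

We assume exact arithmetic, and count a symmetric eigendecomposition of order $s$ as $O(s^3)$ operations.

**Theorem 5.1.** *Algorithm 5.1 takes $O(n(r+b)^5)$ operations and returns an orthogonal $Q$ of semi-bandwidth at most $4r+b$. If $w(A,\varepsilon)\le r$, then*

$$\|Q^\top AQ-D\|\le2(2r+1)\sqrt{r+b}\;\varepsilon.$$

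**Proof.** Only $O(1+n/(r+b))$ values of $k$ require any work. For each of them, all matrices involved have order $O(s)$, where $s=\min\{n,r+b\}$. Step 1 is a linear least squares problem with $O(s^2)$ equations and unknowns, and costs $O(s^6)$. The other steps cost $O(s^3)$. This gives the operation count. Each $\Pi_k$ is a sharp cut of radius $r$, so the bandwidth bound follows from the proof of Proposition 1.1.

Let $Q_*$ satisfy (2) with semi-bandwidth at most $r$. Then $Q_*P_{c_k}Q_*^\top$ is a cut of radius $r$ at $c_k$, with defect at most $\varepsilon$. Its commutator with $A$ has rank at most $2(r+b)$. By minimality,

$$\|[A,H_k]\|_F\le\sqrt{2(r+b)}\;\varepsilon.$$

The matrix $H_k$ has at most $2r$ eigenvalues in $(0,1)$, so the interval in Step 2 has length at least $1/(2r+1)$. Comparing entries in an eigenbasis of $H_k$ gives $\|[A,\Pi_k]\|_F\le(2r+1)\|[A,H_k]\|_F$. Also $\|[A,\Pi_k]\|\le\|[A,\Pi_k]\|_F/\sqrt2$. The defect of $\Pi_k$ is therefore at most $(2r+1)\sqrt{r+b}\,\varepsilon$, and the error bound follows as in Proposition 1.1. □

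The algorithm uses no information about the spectrum, and its windows can be processed independently. Theorems 3.1 and 4.1 tell how large $r$ has to be. For the iterates in Corollary 4.1, a radius of order $b(m_k+1)$ suffices.

## 6. Conclusions and future work

For every compact spectral set, the worst-case bandwidth of an approximate orthonormal eigenbasis is determined, up to absolute constants and an additive $b$, by $b$ times the degree of the polynomial filters for the semidefinite projection. For $N$ clusters no wider than the tolerance and $m$ further eigenvalues, the worst case is of order $b(m+1)2^N$. In particular, the band-reduced iterates of [7] admit approximately diagonalizing transformations whose bandwidth is controlled by the number of unconverged eigenvalues, whatever the order of the matrix.

These results describe the best possible transformation. They do not show that the skipping rule of an existing band reduction routine finds it.

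Two questions remain open. The first is whether the factor of order $(r+b)^{3/2}$ in Theorem 5.1 can be replaced by an absolute constant at polynomial cost. The second is whether Theorem 3.1 has a counterpart for individual matrices, with the polynomials in (11) replaced by arbitrary banded approximate inverses of $A-zI$.
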